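# Differentially Private Smart Metering with Little Waste: Order-Optimal Battery Capacity and Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** A household can conceal its appliances from a smart meter by charging and discharging a battery at random. Backes and Meiser showed that this gives differential privacy on infinite streams if some energy $\rho$ per time slot may be discarded. Their guarantee covers one activation in one slot, and it needs a capacity proportional to $1/\rho$. We reduce this dependence to $\log^{3/2}(1/\rho)$, and we hide whole activation patterns that consume at most $\Delta$ per slot and $k\Delta$ in total. For a lossless battery, non-adaptive loads and $\epsilon\le1$, we achieve $(\epsilon,\delta)$-differential privacy with capacity and throughput

$$O\Big(\frac{k\Delta}{\epsilon}\big(\ell+L^{3/2}\sqrt{\min\{L,\ell\}}\big)\Big)\qquad\text{and}\qquad O\Big(\frac{\Delta}{\epsilon}\big(\sqrt{k\ell}+\ell\ln(2k)\big)\Big),$$

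where $\ell=\max\{1,\ln(\epsilon/\delta)\}$ and $L=\ln(2+\Delta/(\epsilon\rho))$. If $\delta\le e^{-8}\epsilon$ and $\rho\le\Delta\ell/(256\epsilon)$, both bounds are optimal up to absolute constants among all mechanisms that serve arbitrary loads. The capacity lower bound builds on a theorem of Harrison and Leeman on continual counting. The throughput lower bound is proved from first principles.

## 1 Introduction

Smart meters report the electricity consumption of a household every few minutes. Providers use these reports to plan generation and to offer time-dependent prices. The same reports show which appliances are running, and therefore say a great deal about the people who use them.

A rechargeable battery is an attractive defense because it needs no cooperation from the provider. It changes the energy that actually passes through the meter, so the meter need not be trusted. Ács, Castelluccia and Lecat [1] proposed to generate the noise required for differential privacy in this way. However, a battery has a bounded *capacity*, and it can move only a bounded amount of energy per time slot, its *throughput*. Independent noise eventually empties or fills it, and restoring its level reveals the noise that was added.

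Backes and Meiser [2] overcame this obstacle by restoring the level every $n$ slots and perturbing the restored amount. The energy for this second perturbation comes from a hidden source, or from a constant extra draw whose unused part is discarded. Their main theorem gives $(\epsilon,\delta)$-differential privacy on infinite streams for a single activation, in a single slot, of a device with consumption at most $\Delta$. Its concrete form [2, Corollary 1] asks for a capacity of at least $2n\Delta/\epsilon$, and for at least $(\Delta/\epsilon)\ln(2/\delta)$ extra energy every $n$ slots. With an allowance of $\rho$ per slot, the required capacity is thus at least

$$\frac{2\Delta^2\ln(2/\delta)}{\epsilon^2\rho}.$$

This leaves open whether extra energy is needed at all, and how large the battery has to be for a given allowance. Activation patterns that span several slots are named in [2] as future work. We address all three issues.

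### 1.1 Our Contributions

As in [2], we consider a lossless battery, forbid selling energy, and assume that the load does not react to the readings. We protect every change of the load by at most $\Delta$ per slot and at most $k\Delta$ in total, wherever the affected slots lie. Throughout, $0<\epsilon\le1$, $0<\delta<1$, $\rho>0$, and $k\ge1$ is an integer. We write

$$\ell=\max\Big\{1,\ln\frac\epsilon\delta\Big\},\qquad L=\ln\Big(2+\frac{\Delta}{\epsilon\rho}\Big),$$

$$c^*=\frac{k\Delta}{\epsilon}\Big(\ell+L^{3/2}\sqrt{\min\{L,\ell\}}\Big),\qquad b^*=\frac{\Delta}{\epsilon}\Big(\sqrt{k\ell}+\ell\ln(2k)\Big).$$

We first construct a mechanism for infinite streams with capacity $O(c^*)$ and throughput $O(b^*)$ that discards at most $\rho$ in every slot (Theorem 2). It works from every initial battery level, even one known to the adversary. For fixed privacy parameters, the waste at capacity $c$ falls from order $1/c$ to $\exp(-\Omega(c^{2/3}))$. The throughput grows only like $\sqrt k$, whereas treating a pattern as $k$ separate activations would cost a factor $k$.

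We then show that neither resource can be reduced. If $\delta\le e^{-8}\epsilon$ and $\rho\le\Delta\ell/(256\epsilon)$, every mechanism that serves arbitrary loads needs capacity $\Omega(c^*)$ and throughput $\Omega(b^*)$ (Theorem 3). Each bound holds however large the other resource is, and even if the waste is limited only in expectation and on average over time. For $\delta\le1/4$, no finite battery works without waste (Corollary 1).

Finally, for single activations and $\delta<1/2$, we locate the throughput at which arbitrarily small waste becomes possible. Up to an additive $2\Delta$, it equals $\frac{2\Delta}{\epsilon}\ln\big(1+\frac{e^\epsilon-1}{2\delta}\big)$ (Theorem 4).

### 1.2 Further Related Work

McLaughlin et al. [18] use a battery to flatten the load. Li et al. [17] and Giaconi et al. [13] minimize mutual information for stochastic load models. Within differential privacy, Laforet et al. [15] analyze charging strategies based on generalized Irwin–Hall distributions. Zhang et al. [22] study bounded charging rates, and pass to a relaxed privacy notion once the capacity is bounded as well. The closest work to ours remains [2]. We know of no earlier matching bounds that relate battery resources to waste under differential privacy.

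The cumulative readings of a meter estimate the cumulative load, so our problem is related to continual counting. The tree mechanism for that problem is due to Dwork et al. [10] and Chan et al. [5], and we use it in the Haar wavelet form of Xiao et al. [21]. Its optimality was recently proved by Bairaktari, Dahl and Larsen [3] and, with the full dependence on $\epsilon$ and $\delta$, by Harrison and Leeman [14]. The expression $L^{3/2}\sqrt{\min\{L,\ell\}}$ originates in this line of work, and our capacity lower bound is a reduction to [14]. In contrast to a counter, a battery needs bounds that hold with probability one, for all time, and for both the noise and its partial sums.

For $k$ queries and $\delta\ge e^{-k}$, the error scale $\sqrt{k\ln(1/\delta)}/\epsilon$ is known from the lower bound of Steinke and Ullman [20] and the upper bounds of Dagan and Kur [6] and Ghazi et al. [12]. We borrow from [20] the use of group privacy to obtain the dependence on $\delta$. We borrow from [6] the idea of a compactly supported density $e^{-f}$ in which $f'$ is controlled by $f$. Dagan and Kur reach the above error with bounded independent noise when $\ln(1/\delta)\le k/(\log^2k\,\log^4\log k)$. They also show that unimodal i.i.d. bounded noise cannot reach it beyond order $k/\log^2k$. This is where the term $\ell\ln(2k)$ in $b^*$ takes over. Our lower bound applies to arbitrary battery mechanisms, including those with correlated or load-dependent noise.

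### 1.3 Outline of the Paper

Section 2 fixes the privacy notion and Section 3 the battery model. Section 4 constructs the noise and treats finite streams. Section 5 adds recharging and states the main theorem. Section 6 gives the lower bounds. Section 7 evaluates the throughput needed for single activations, Section 8 discusses limitations, and Section 9 concludes. All proofs are in Appendix A.

## 2 Preliminaries

A *load stream* is a sequence $x=(x_1,x_2,\dots)$ of nonnegative reals, where $x_t$ is the total consumption of the devices that are active in slot $t$. We use approximate differential privacy [9].

**Definition 1 (Privacy for $k$-Patterns).** *Two load streams are* $k$-neighbors *if $\|x-x'\|_\infty\le\Delta$ and $\|x-x'\|_1\le k\Delta$. A randomized map $M$ is* $(\epsilon,\delta)$-private for $k$-patterns *if, for all $k$-neighbors and all measurable sets $E$ of output streams,*

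$$\Pr[M(x)\in E]\le e^\epsilon\Pr[M(x')\in E]+\delta .$$

*It is* $(\epsilon,\delta)$-private for single activations *if this holds whenever $x$ and $x'$ differ in one slot, by at most $\Delta$.*

The second notion corresponds to that of [2], and it follows from the first for every $k\ge1$.

For a random variable $X$ we write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. For a vector $v$ we write $\bar v$ for the mean of its entries, and $\|v\|_\Sigma=\max_t|v_1+\dots+v_t|$. Note that $\|v\|_\Sigma\le\|v\|_1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

## 3 Smart Metering with a Bounded Battery

### 3.1 Modeling Capacity and Throughput

In slot $t$, the household draws $y_t$ from the grid and discards $w_t$. The battery level at the end of the slot is $B_t$. The adversary sees the *readings* $y=(y_1,y_2,\dots)$.

**Definition 2 (Battery Mechanism).** *A* battery mechanism *with capacity $c<\infty$ and throughput $b$ starts at a level $B_0\in[0,c]$. It chooses $y_t\ge0$ and $w_t\ge0$ from $x_1,\dots,x_t$ and its own randomness. For every load stream, the levels $B_t=B_{t-1}+y_t-x_t-w_t$ must satisfy, with probability one,*

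$$0\le B_t\le c\qquad\text{and}\qquad|B_t-B_{t-1}|\le b\qquad\text{for all }t.$$

*The mechanism is private if the map $x\mapsto y$ is private.*

The definition includes mechanisms that give up on adding noise when they reach a physical limit and charge this event to $\delta$.

### 3.2 Modeling Waste

**Definition 3 (Waste).** *A mechanism has* strict waste $\rho$ *if $w_t\le\rho$ always holds. It has* average waste $\rho$ *if $\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}w_t\le\rho$ for every load stream.*

Our constructions have strict waste $\rho$, while our lower bounds assume only average waste $\rho$. The lower bounds also cover a hidden source that supplies at most $\rho$ per slot in place of discarding. Such a source can be simulated by drawing an additional $\rho$ in every slot and discarding what is not used, which shifts the readings by a known constant.

## 4 Hiding Activation Patterns (Without Battery Recharging)

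In this section we construct load-independent noise whose values fit the throughput and whose partial sums fit the capacity. We then show how a battery can realize it. The constructions depend on an even integer $p\ge2$, which will be of order $\ell$.

### 4.1 Differential Privacy and Moments of the Score

We call a density $q$ on $\mathbb R^d$, or a random vector $\xi$ with this density, *regular* if $q$ is even, Lipschitz and compactly supported. Its *score* in direction $v$ is $S_v=(\partial_vq/q)(\xi)$. The score is symmetrically distributed and linear in $v$. For independent components, the scores add up. Moments of scores generalize Fisher information, see [4]. A single moment is enough to control privacy.

**Lemma 1.** *Let $\xi$ be regular and $E$ measurable. Then $|\Pr[\xi+v\in E]-\Pr[\xi\in E]|\le\|S_v\|_p$. If $\|S_v\|_p\le\epsilon/e$, then*

$$\Pr[\xi+v\in E]\le e^\epsilon\Pr[\xi\in E]+(e^\epsilon-1)e^{-p}.$$

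Since $\|S_v\|_p$ is a seminorm in $v$, we can split a pattern into arbitrarily many pieces without paying a separate $\delta$ for each piece.

### 4.2 Noise for Throughput Restrictions

Our basic ingredient is a bounded scalar noise. Put

$$K=180,\qquad W_k=\sqrt{kp}+p\big(1+\ln(1+k)\big),$$

so that $p\le W_k\le3p\sqrt k$.

**Lemma 2.** *There is a regular density $q_k$ supported in $[-W_k,W_k]$ with the following property. For any finite number of independent samples, the score satisfies $\|S_v\|_p\le K$ whenever $\|v\|_\infty\le1$ and $\|v\|_1\le k$. Moreover, $\mathbb Ee^{|\xi|/2}\le2$ for $\xi\sim q_1$.*

### 4.3 Noise for Capacity Restrictions

Partial sums that are small with constant probability must be made small with probability one. We do so by rejection sampling with a gradually decreasing acceptance probability. This reweighting is in the spirit of the exponential mechanism [19], but its weight reaches zero.

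**Lemma 3.** *Let $q$ be regular, let $\Pr_q[\|\xi\|_\Sigma\le r]\ge1/2$, and let $\kappa>0$. There is a regular density $\tilde q\le2q$ under which $\|\xi\|_\Sigma\le r+p\kappa$ almost surely. Its score is $(\partial_vq/q)(\xi)+S'_v$, where $\|S'_v\|_p\le2\|v\|_1/\kappa$ under $\tilde q$.*

We apply this lemma on two time scales. The first application handles the fluctuations inside a *block* of $k$ slots.

**Lemma 4.** *There is a regular $\xi\in\mathbb R^k$ with $\|\xi\|_\infty\le W_k$ and $\|\xi\|_\Sigma\le7kp$. The concatenation of finitely many independent copies satisfies $\|S_v\|_p\le2K+2$ whenever $\|v\|_\infty\le1$ and $\|v\|_1\le k$.*

The second application handles the averages of $2^H$ consecutive blocks. It uses a tree whose lowest levels receive less noise than the others, so that the individual values do not grow with $H$.

**Lemma 5.** *Let $H\ge1$ be an integer and $\sigma=\sqrt{H\min\{H,p\}}$. There is a regular $\zeta\in\mathbb R^{2^H}$ with*

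$$\|\zeta\|_\infty\le9p,\qquad\|\zeta\|_\Sigma\le6H\sigma+p,\qquad\|S_v\|_p\le(10K+2)\|v\|_1\ \text{ for all }v.$$

### 4.4 Obtaining a Guarantee for Finite Streams

We divide time into consecutive *epochs* of $n$ slots.

**Definition 4 (Mask).** *An* $(a,R,n)$-mask *is a random sequence $z$, independent of the load, such that $|z_t|\le a$ for all $t$ and the restriction of $z$ to each epoch has $\|\cdot\|_\Sigma\le R$. The mask is private if $x\mapsto x+z$ is private on infinite streams.*

**Lemma 6.** *Let $p$ be the least even integer with $p\ge\ell+1$, and let $\gamma=6000\Delta/\epsilon$. For every integer $H\ge1$ there is a mask that is $(\epsilon,\delta)$-private for $k$-patterns and has*

$$a=11\gamma W_k,\qquad R=\gamma k(6H\sigma+15p),\qquad n=k2^H.$$

A noisy load may be negative, but a reading may not. We therefore keep a balance of the energy drawn ahead of schedule, and settle it at a bounded rate. The same balance absorbs the initial battery level. Write $[D]_a=\max\{-a,\min\{a,D\}\}$.

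**Definition 5 (Tracking Mechanism).** *Let $u$ and $w\ge0$ be random sequences that are independent of the load, and let $\hat x=x+u+w$. The* tracking mechanism *with parameters $a$ and $c$ starts with $D_0=B_0-c/2$. In slot $t$ it discards $w_t$ and sets*

$$y_t=\max\{0,\ \hat x_t-[D_{t-1}]_a\},\qquad D_t=D_{t-1}+y_t-\hat x_t .$$

**Lemma 7.** *Suppose that $|u_t|\le a$ and $|u_1+\dots+u_t|\le c/2$ in all slots. Then, for every $B_0\in[0,c]$, the tracking mechanism respects capacity $c$ and throughput $2a$. Its readings are a deterministic function of $B_0$ and $\hat x$.*

Using a single epoch gives a result for finite streams. The corresponding bound in [2, Theorem 1 and Lemma 5] is linear in the length of the stream.

**Theorem 1.** *Let $T\ge1$ and $H=\lceil\log_2(2+T/k)\rceil$. On streams of length $T$, there is a battery mechanism that discards nothing, is $(\epsilon,\delta)$-private for $k$-patterns from every initial level, and has throughput $O(b^*)$ and capacity*

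$$O\Big(\frac{k\Delta}\epsilon\big(\ell+H^{3/2}\sqrt{\min\{H,\ell\}}\big)\Big).$$

## 5 Hiding Activation Patterns with Battery Recharging

### 5.1 The Recharging Mechanism

On an infinite stream, the noise totals of successive epochs would accumulate in the battery. Following [2], we remove them by drawing a constant extra amount and discarding a secret part of it. Our mask is independent of the load, so the total of an epoch can be computed when the epoch begins. The correction can therefore be spread evenly over that same epoch, and it costs no additional privacy.

**Definition 6 (Recharging Mechanism).** *Let $z$ be an $(a,R,n)$-mask, and let $Z(t)$ be the sum of $z$ over the epoch that contains $t$. The* recharging mechanism *is the tracking mechanism with parameters $a'=a+\min\{a,R/n\}$ and $c=4R$, applied to*

$$u_t=z_t-\frac{Z(t)}n,\qquad w_t=\frac{R+Z(t)}n .$$

### 5.2 Differential Privacy of the Recharging Mechanism

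The secret total $Z(t)$ cancels in $u_t+w_t$, so the readings depend on the mask only through $x+z$.

**Lemma 8.** *For every initial level, the recharging mechanism has capacity $4R$, throughput $2a'$ and strict waste $2R/n$. It inherits the privacy guarantee of its mask.*

In Lemma 6, $n$ grows exponentially with $H$ while $R$ grows polynomially. Choosing $H$ just large enough yields our main theorem.

**Theorem 2.** *Let $0<\epsilon\le1$, $0<\delta<1$, $k\ge1$ and $\rho>0$. There is a battery mechanism with strict waste $\rho$, capacity*

$$c=O\Big(\frac{k\Delta}{\epsilon}\big(\ell+L^{3/2}\sqrt{\min\{L,\ell\}}\big)\Big)$$

*and throughput*

$$b=O\Big(\frac{\Delta}{\epsilon}\big(\sqrt{k\ell}+\ell\ln(2k)\big)\Big)$$

*that is $(\epsilon,\delta)$-private for $k$-patterns on infinite streams, for every initial level $B_0\in[0,c]$.*

### 5.3 Interpretation

The capacity is proportional to the total energy $k\Delta$ of the protected pattern. The throughput does not depend on $\rho$. Moreover, $c^*=O(k\Delta\ell/\epsilon)$ as long as $L\le\sqrt\ell$. Hence the waste can be reduced to about $(\Delta/\epsilon)e^{-\sqrt\ell}$ before it affects the order of the capacity.

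## 6 Lower Bounds on the Battery's Resources

We now show that Theorem 2 is optimal when $\delta$ and $\rho$ are not too large.

**Theorem 3.** *Let $0<\epsilon\le1$, $0<\delta\le e^{-8}\epsilon$, $k\ge1$ and $0<\rho\le\Delta\ell/(256\epsilon)$. Every battery mechanism that has average waste $\rho$ and is $(\epsilon,\delta)$-private for $k$-patterns has capacity $\Omega(c^*)$ and throughput $\Omega(b^*)$. This holds even if the initial level is random and secret.*

The proof needs only loads that are multiples of $\Delta$ and of size $O(b^*)$, and only neighbors that differ in at most $k$ slots. In the rest of this section we choose units with $\Delta=1$. We begin by turning the long-run bound on waste into a bound for all loads on one finite window.

**Lemma 9.** *Consider a mechanism with average waste $\rho>0$, a nonempty set $\mathcal X$ of load values, and $n\ge1$. There is a finite prefix over $\mathcal X$ such that, for every continuation in $\mathcal X^n$, the expected waste during the continuation is at most $2\rho n$.*

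We call these $n$ slots a *quiet window*.

### 6.1 Capacity

In a quiet window, the cumulative readings differ from the cumulative load by at most the capacity plus the waste. This lets us apply the following result.

**Fact 1 (Harrison and Leeman [14, Theorem 1]).** *There are absolute constants $c_1,C_1>0$ with the following property. Let $0\le\epsilon\le1$, $0<\delta\le1/4$, $\eta=\max\{\epsilon,\delta\}$ and $M\eta\ge C_1$, and put $\lambda=\ln(M\eta)$. Consider any algorithm that estimates all prefix sums of $M$ bits and is $(\epsilon,\delta)$-differentially private under the change of one bit. On some input, its expected maximum error is at least*

$$\frac{c_1}{\eta}\,\lambda^{3/2}\sqrt{1+\min\{\lambda,\ln(\eta/\delta)\}} .$$

For fixed privacy parameters, a household with one device is already hard.

**Corollary 1.** *Fix $0<\epsilon\le1$, $0<\delta\le1/4$ and $k$. As $\rho\to0$, the least capacity that permits $(\epsilon,\delta)$-privacy for $k$-patterns with waste $\rho$, strict or average, is $\Theta(\log^{3/2}(1/\rho))$. The constants depend on the fixed parameters. The lower bound holds already for loads in $\{0,\Delta\}$. In particular, no finite battery achieves this privacy without waste.*

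### 6.2 Throughput

A mechanism may correlate its decisions across slots in any way. However, a few slots sampled from a very long window are nearly independent given the empirical distribution of that window. This is the principle behind finite de Finetti theorems [8]. An adversary who knows the remaining loads can observe that distribution, which gives the following reduction.

Under the assumptions of Theorem 3, let

$$h=\Big\lceil\frac{\ell}{8\epsilon}\Big\rceil,\qquad J=\Big\lfloor\frac{2b+16\rho}{h}\Big\rfloor+1 .$$

**Lemma 10.** *There is a random vector $P=(P_0,\dots,P_J)\in[0,1]^{J+1}$ with $P_J=0$ and $\Pr[P_0\ge1/2]\ge1/2$ that has the following property. For $m\le k$ and $\beta\in\{0,\dots,J\}^m$, let $\mu_\beta$ be the law of $(P,V)$, where, given $P$, the $V_i$ are independent Bernoulli variables with means $P_{\beta_i}$. If $\|\beta-\beta'\|_\infty\le1$, then for all measurable $E$,*

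$$\mu_\beta(E)\le e^{\ell/4}\mu_{\beta'}(E)+e^{-3\ell/4}.$$

Here $P_j$ is the limiting frequency of small readings among the slots with load $jh$. Privacy prevents this frequency from falling to zero quickly.

**Lemma 11.** *We have $J>\sqrt{k/(8\ell)}$ and $4^{J-1}>\min\{k,\ell/4\}$.*

Since $b$ is of order $Jh$, these two inequalities give the two terms of $b^*$.

## 7 Evaluation: The Throughput for Single Activations

For the privacy notion of [2], we can replace the unspecified constant in the throughput by an explicit threshold. For $0<\delta<1/2$, let

$$A=\frac\Delta\epsilon\ln\Big(1+\frac{e^\epsilon-1}{2\delta}\Big).$$

Geng et al. [11] showed that the truncated Laplace noise, with density proportional to $e^{-\epsilon|s|/\Delta}$ on $[-A,A]$, hides shifts of size at most $\Delta$ with $(\epsilon,\delta)$-privacy. A battery with little waste needs about twice this amplitude.

**Theorem 4.** *Fix $0<\epsilon\le1$, $0<\delta<1/2$, $\Delta$ and $b$. Consider battery mechanisms with throughput $b$ that are $(\epsilon,\delta)$-private for single activations.*

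*(a) If $b>2A$, then for every $\rho>0$ there is such a mechanism with strict waste $\rho$ and capacity $O(L^{3/2})$. The constant depends on the fixed parameters.*

*(b) If $b<2A-2\Delta$, there is $\rho_0>0$ such that no such mechanism, of any capacity, has average waste below $\rho_0$.*

The factor two has the same origin as in private partition selection [7]. The probability of a noticeable reading is almost zero for an idle household, and it has to rise all the way to one once the load exceeds $b$.

As an example, take the parameters $(\epsilon,\delta)=(0.33,0.1)$ used in [2]. Then $2A\approx6.57\Delta$, whereas [2, Corollary 1] requires a total throughput above $19\Delta$. For a 130 W television, this is about 0.86 kW instead of 2.5 kW. Below 0.59 kW, the waste cannot be made arbitrarily small. These figures compare throughput only.

## 8 Discussion

**Adversary model.** The adversary may know the initial battery level and the whole load apart from the protected pattern, and may watch the meter forever. The two neighboring streams are fixed in advance. We make no claim for loads that are chosen in response to earlier readings.

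**Scope of optimality.** Theorem 3 is a worst-case statement over loads. A household whose total load always stays far below $b^*$ may manage with less. We do not determine the optimal resources when $\rho$ exceeds $\Delta\ell/(256\epsilon)$.

**Practical feasibility.** Each rejection step accepts with probability at least $1/2$, and the tracking mechanism needs a constant number of operations per slot. The noise of one epoch has to be generated in advance. The constants in Theorem 2 were chosen for short proofs and are large, so we do not claim smaller capacities for the numerical examples of [2]. Charging losses and battery wear are not modeled.

## 9 Conclusions

We have shown that a battery can hide activation patterns on infinite streams with a capacity that is polylogarithmic in the inverse waste, and with a throughput that does not depend on the waste. For $\epsilon\le1$ and sufficiently small $\delta$ and $\rho$, one mechanism is optimal in both resources up to absolute constants. Sharp constants for the capacity and guarantees for adaptive loads remain open.

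## A Postponed Proofs

### A.1 Proofs for Section 4

*Proof (Lemma 1).* Let $F(s)=\Pr[\xi+sv\in E]=\int_Eq(u-sv)\,du$. Since $q$ is Lipschitz with compact support, $F$ is Lipschitz, and $F'(s)=-\int_E\partial_vq(u-sv)\,du$ for almost every $s$. The gradient of $q$ vanishes almost everywhere on $\{q=0\}$. Hölder's inequality therefore gives

$$|F'(s)|\le\mathbb E\big[|S_v|\,\mathbf 1\{\xi+sv\in E\}\big]\le\|S_v\|_p\,F(s)^{1-1/p}.$$

The first claim follows from $F\le1$. For the second, note that $F^{1-1/p}\le e\max\{F,e^{-p}\}$. Hence $F'\le\epsilon(F+e^{-p})$, and so $F(1)+e^{-p}\le e^\epsilon(F(0)+e^{-p})$. ∎

*Proof (Lemma 2).* **The density.** For $s\ge1$, define

$$\tau(s)=\min\Big\{\frac{s^2}{\sqrt{kp}},\ \frac sp+\frac{s^2}{p^2}\Big\},\qquad\psi(s)=\frac1k+\tau(s),\qquad G(s)=\int_1^s\frac{dr}{\psi(r)} .$$

The function $\psi$ is continuous and increasing. Treating the two branches of the minimum separately,

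$$G(\infty)\le\sqrt{kp}\int_1^\infty\frac{ds}{s^2}+p\int_0^\infty\frac{dr}{1/k+r+r^2}\le\sqrt{kp}+p\big(\ln(1+k)+1\big)=W_k,$$

where the last integral is split at $r=1$. Let $f=G^{-1}$, so that $f'=\psi(f)$. Let $q_k(\xi)$ be proportional to $e^{-f(|\xi|)}$ for $|\xi|<G(\infty)$, and zero elsewhere. This density is even and continuous. It is Lipschitz because $\psi(s)e^{-s}$ is bounded.

For $\xi\sim q_k$, the variable $Q=f(|\xi|)$ has density proportional to $e^{-s}/\psi(s)$ on $[1,\infty)$. Since $1/\psi$ decreases, $Q-1$ is stochastically dominated by a standard exponential variable. In particular,

$$\mathbb EQ^m\le e\cdot m!\le m^m\qquad\text{for all integers }m\ge3. \tag{1}$$

If $k=1$, then $\psi\ge1$, so $|\xi|=G(Q)\le Q-1$ and $\mathbb Ee^{|\xi|/2}\le2$.

**The score.** The score of one sample is $-\operatorname{sgn}(\xi)/k+X$, where $X=-\operatorname{sgn}(\xi)\tau(Q)$ is symmetric. The terms $-\operatorname{sgn}(\xi_i)/k$ contribute at most $\|v\|_1/k\le1$ to $|S_v|$.

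Let $j$ be even with $2\le j\le p$. Bound two factors of $\tau(Q)^j$ by the first branch of the minimum, and the others by the second. This gives

$$X^j\le\frac pk\,p^{-j}\,Q^{j+2}(1+Q/p)^{j-2}.$$

After expanding the last factor, all exponents of $Q$ lie between $4$ and $2j$. By (1),

$$\mathbb EX^j\le\frac pk\,p^{-j}(2j)^{j+2}\Big(1+\frac{2j}p\Big)^{j-2}\le\frac pk\cdot\frac{4j^2}9\Big(\frac{6j}p\Big)^j\le\frac pk\,j!\,\Big(\frac{12e}p\Big)^j .$$

The last step uses $4j^2/9\le2^j$ and $j^j\le e^jj!$.

We finish with a product bound in the style of Latała [16]. Put $\lambda=p/(24e)$. In the multinomial expansion of $\mathbb E(\sum_iv_iX_i)^p$, only even exponents survive. Hence

$$\frac{\lambda^p}{p!}\,\mathbb E\Big(\sum_iv_iX_i\Big)^p\le\prod_i\Big(1+\sum_{\substack{2\le j\le p\\ j\text{ even}}}\frac{\lambda^j|v_i|^j\,\mathbb EX^j}{j!}\Big)\le\prod_i\Big(1+\frac{p|v_i|}k\Big)\le e^p .$$

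Thus $\|\sum_iv_iX_i\|_p\le ep/\lambda=24e^2$, and $\|S_v\|_p\le1+24e^2\le K$. ∎

*Proof (Lemma 3).* Define

$$g(\xi)=\Big(1-\frac{(\|\xi\|_\Sigma-r)_+}{p\kappa}\Big)_+,\qquad Z=\int qg^p\ge\frac12,\qquad\tilde q=\frac{qg^p}Z .$$

The function $g$ is even and Lipschitz, takes values in $[0,1]$, and vanishes for $\|\xi\|_\Sigma\ge r+p\kappa$. This proves the claims about $\tilde q$. The additional score is $S'_v=p\,\partial_vg/g$, and $|\partial_vg|\le\|v\|_\Sigma/(p\kappa)$ almost everywhere. Therefore

$$\mathbb E_{\tilde q}|S_v'|^p=\frac1Z\int_{g>0}q\,|p\,\partial_vg|^p\le2\big(\|v\|_1/\kappa\big)^p .\qquad∎$$

*Proof (Lemma 4).* Let $q$ be the density of $k$ independent samples from $q_k$. Their sum has variance at most $kW_k^2\le9k^2p^2$. By Kolmogorov's maximal inequality, $\Pr_q[\|\xi\|_\Sigma>6kp]\le1/4$. Apply Lemma 3 with $r=6kp$ and $\kappa=k$, and let $\xi\sim\tilde q$. Both bounds on $\xi$ follow.

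Split $v$ into blocks $v^{(i)}\in\mathbb R^k$. The additional scores have total $p$-norm at most $\sum_i2\|v^{(i)}\|_1/k\le2$. The remaining terms are $Y_i=(\partial_{v^{(i)}}q/q)(\xi^{(i)})$. They are independent and symmetric, both when the blocks are drawn from $q$ and when they are drawn from $\tilde q$. For even $j\ge2$, the bound $\tilde q\le2q$ gives $\mathbb E_{\tilde q}Y_i^j\le\mathbb E_q(2Y_i)^j$. Comparing the multinomial expansions term by term and using Lemma 2,

$$\mathbb E_{\tilde q}\Big(\sum_iY_i\Big)^p\le2^p\,\mathbb E_q\Big(\sum_iY_i\Big)^p\le(2K)^p.\qquad∎$$

*Proof (Lemma 5).* For a dyadic interval $I\subseteq\{1,\dots,2^H\}$ of length $2^j$ with $1\le j\le H$, let $\chi_I$ equal $2^{-j}$ on the left half of $I$, $-2^{-j}$ on the right half, and zero elsewhere. Let $\chi_*$ be constantly $2^{-H}$. These vectors form an orthogonal basis, and the $t$-th unit vector is $e_t=\chi_*+\sum_{I\ni t}\pm\chi_I$.

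Put $\sigma_I=\min\{\sqrt{|I|},\sigma\}$. With independent $\eta_*,\eta_I\sim q_1$, define

$$\zeta^0=\eta_*\chi_*+\sum_I\sigma_I\eta_I\chi_I .$$

This is an invertible linear image of a regular vector, so it is regular.

**Values.** We have $\|\zeta^0\|_\infty\le W_1\big(\tfrac12+\sum_{j\ge1}2^{-j/2}\big)\le3W_1\le9p$.

**Score.** The score of $\zeta^0$ in direction $e_t$ is $S_*+\sum_{I\ni t}\pm S_I/\sigma_I$. Here $S_*$ and the $S_I$ are the scores of the coefficients. They are independent and symmetric, with $p$-norm at most $K$. By the triangle inequality, $S_*$ and the terms with $\sigma_I=\sqrt{|I|}$ contribute at most $4K$.

At most $H$ terms remain, and each has $\sigma_I=\sigma$. The $p$-norm of $\sum\pm S_I$ over these terms is at most $KH$. By the inequalities of Khintchine and Minkowski, it is also at most $\sqrt p\,(\sum\|S_I\|_p^2)^{1/2}\le K\sqrt{pH}$. Since $\min\{H,\sqrt{pH}\}=\sigma$, these terms contribute at most $K$. By linearity, the score of $\zeta^0$ in any direction $v$ has $p$-norm at most $5K\|v\|_1$.

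**Partial sums.** The sum of the first $t$ entries of $\chi_I$ vanishes unless $t\in I$. For every basis vector, this sum is at most one in absolute value. As $\sigma\ge1$, the $t$-th partial sum of $\zeta^0$ is at most $\sigma(|\eta_*|+\sum_{I\ni t}|\eta_I|)$ in absolute value. The exponential moment in Lemma 2 and a union bound over $t$ give

$$\Pr\big[\|\zeta^0\|_\Sigma>6H\sigma\big]\le2^H\cdot2^{H+1}e^{-3H}<\tfrac12 .$$

Let $\zeta$ be obtained from Lemma 3 with $r=6H\sigma$ and $\kappa=1$. Its density is at most twice that of $\zeta^0$. So the bound on the values persists, and $\|S_v\|_p\le(2\cdot5K+2)\|v\|_1$. ∎

*Proof (Lemma 6).* Each epoch consists of $2^H$ blocks of $k$ slots. Independently, draw a vector $\xi^{(i)}$ from Lemma 4 for every block $i$, and a vector from Lemma 5 for every epoch. Let $\zeta_i$ be the entry of the latter that belongs to block $i$. If $t$ is the $s$-th slot of block $i$, set

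$$z_t=\gamma\big(\xi^{(i)}_s-\bar\xi^{(i)}+\zeta_i\big).$$

Then $|z_t|\le\gamma(2W_k+9p)\le a$.

The terms $\xi^{(i)}_s-\bar\xi^{(i)}$ sum to zero over a complete block. Over an initial part of a block, their sum is at most $2\|\xi^{(i)}\|_\Sigma\le14kp$ in absolute value. Within an epoch, a partial sum of the terms $\zeta_i$ is $k$ times a convex combination of two consecutive partial sums of $\zeta$. It is therefore at most $k(6H\sigma+p)$ in absolute value. This gives the stated $R$.

Now let $x,x'$ be $k$-neighbors and $v=(x'-x)/\Delta$. Consider finitely many epochs, and collect all their vectors $\xi^{(i)}$ and $\zeta$ in one regular vector. Adding $v^{(i)}$ to each $\xi^{(i)}$ and $\bar v^{(i)}$ to each $\zeta_i$ adds exactly $\gamma v$ to $z$. Since $\sum_i|\bar v^{(i)}|\le\|v\|_1/k\le1$, Lemmas 4 and 5 and the triangle inequality bound the $p$-norm of the score in this direction by $12K+4$.

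Scaling the direction by $\Delta/\gamma$ turns $x+z$ into $x'+z$, and the bound becomes $(12K+4)\epsilon/6000\le\epsilon/e$. Lemma 1 now gives the privacy inequality with additive term

$$(e^\epsilon-1)e^{-p}\le2\epsilon\,e^{-\ell-1}\le\delta .$$

This covers all events that depend on finitely many slots. Every measurable event can be approximated by such events under the sum of the two output laws, so the inequality holds in general. ∎

*Proof (Lemma 7).* The claim about the readings is immediate from Definition 5. Let $C_t=c/2+u_1+\dots+u_t$, which lies in $[0,c]$. From $B_t-B_{t-1}=y_t-\hat x_t+u_t$ we obtain $B_t=C_t+D_t$ and

$$B_t-B_{t-1}=\max\{-x_t-w_t,\ u_t-[D_{t-1}]_a\}. \tag{2}$$

The first argument is nonpositive and the second lies in $[-2a,2a]$. This proves the throughput bound.

Assume inductively that $B_{t-1}\in[0,c]$, and put

$$\tilde B=B_{t-1}+u_t-[D_{t-1}]_a=C_t+D_{t-1}-[D_{t-1}]_a .$$

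There are three cases:

- If $|D_{t-1}|\le a$, then $\tilde B=C_t$.
- If $D_{t-1}>a$, then $C_t\le\tilde B\le B_{t-1}$.
- If $D_{t-1}<-a$, then $B_{t-1}\le\tilde B\le C_t$.

In each case $\tilde B\in[0,c]$. By (2), $\tilde B\le B_t\le\max\{\tilde B,B_{t-1}\}$, so $B_t\in[0,c]$. ∎

*Proof (Theorem 1).* The first epoch of the mask in Lemma 6 has $k2^H\ge T$ slots. Apply Lemma 7 on the first $T$ slots with $u=z$, $w=0$ and $c=2R$. The readings are a function of $x+z$ and hence private. The resource bounds follow from $p\le4\ell$. ∎

### A.2 Proofs for Section 5

*Proof (Lemma 8).* Since $|Z(t)|\le\min\{na,R\}$, we have $0\le w_t\le2R/n$ and $|u_t|\le a'$. The sequence $u$ sums to zero over each epoch, and its partial sums within an epoch are at most $2R=c/2$ in absolute value. So Lemma 7 applies. The readings are a function of $B_0$ and of $\hat x_t=x_t+z_t+R/n$, and privacy is preserved under post-processing. ∎

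*Proof (Theorem 2).* Apply Lemma 8 to the mask of Lemma 6 with

$$H=\big\lceil2\log_2(2+60\gamma p/\rho)\big\rceil=O(L+\ln p).$$

We have $\sigma\le H$, $H^2\le5\cdot2^{H/2}$ and $p\ge2$. Hence the waste per slot is at most

$$\frac{2R}n\le\frac{2\gamma(6H^2+15p)}{2^H}\le\frac{60\gamma p}{2^{H/2}}\le\rho .$$

The throughput is at most $4a=44\gamma W_k=O(b^*)$, because $p\le4\ell$. The capacity is $4\gamma k(6H\sigma+15p)$. If $L\ge\ln p$, then $H\sigma=O(L^{3/2}\sqrt{\min\{L,\ell\}})$. Otherwise $H\sigma\le H^2=O(\ln^2p)=O(\ell)$. In both cases the capacity is $O(c^*)$. ∎

### A.3 Proofs for Section 6

Throughout, $\Delta=1$. Definition 2 implies that, for every slot $t$ and every interval $I$ of slots,

$$x_t-b\le y_t\le x_t+w_t+b,\qquad-c\le\sum_{t\in I}(y_t-x_t)\le c+\sum_{t\in I}w_t . \tag{3}$$

Under the assumptions of Theorem 3, we have $\ell=\ln(\epsilon/\delta)\ge8$, $h\epsilon\le\ell/8+1\le\ell/4$ and $\rho\le h/32$. Let $x,x'$ be integer streams that differ in at most $k$ slots, by at most $h$ in each. They are joined by a chain of $h$ neighboring pairs, and $\delta\sum_{i<h}e^{i\epsilon}\le(\delta/\epsilon)e^{h\epsilon}\le e^{-3\ell/4}$. So every measurable function $\varphi$ of the readings with values in $[0,1]$ satisfies

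$$\mathbb E_x\varphi\le e^{\ell/4}\,\mathbb E_{x'}\varphi+e^{-3\ell/4}. \tag{4}$$

Whenever we specify loads on a quiet window, they are preceded by the prefix of Lemma 9 and followed by zeros.

*Proof (Lemma 9).* Otherwise every prefix has a continuation of length $n$ with expected waste above $2\rho n$. Starting from the empty prefix, concatenate such continuations. Later loads do not affect earlier waste. The resulting stream therefore satisfies $\mathbb E\sum_{t\le T}w_t\ge2\rho n\lfloor T/n\rfloor$ for all $T$, which contradicts average waste $\rho$. ∎

*Proof (Corollary 1).* The upper bound is Theorem 2. For the lower bound, let $\rho\le1$ and $M=\lceil1/\rho\rceil$. Take a quiet window for $\mathcal X=\{0,1\}$ that consists of $M$ blocks of $k$ slots. Given $M$ bits, use the $i$-th bit as the load throughout block $i$. Estimate the $i$-th prefix sum by the sum of the readings in the first $i$ blocks, divided by $k$.

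This algorithm is $(\epsilon,\delta)$-differentially private. By (3), its expected maximum error is at most $c/k+2\rho M\le c/k+4$ on every input. Fact 1 gives the bound as $\rho\to0$. A mechanism without waste has average waste $\rho$ for every $\rho>0$, so its capacity cannot be finite. ∎

*Proof (Lemma 10).* **Construction of $P$.** Put $\theta=b+16\rho$, so that $Jh-b>\theta$. Let $\pi_0=1/2$ and $\pi_j=1/(2J)$ for $1\le j\le J$. For each $n$, take a quiet window of length $n$ for $\mathcal X=\{0,h,\dots,Jh\}$. In this window use the loads $h\alpha_t$, where the $\alpha_t$ are independent with law $\pi$. Put $Y_t=\mathbf 1\{y_t\le\theta\}$, and let $F_n$ be the empirical distribution of the $n$ pairs $(\alpha_t,Y_t)$.

The $F_n$ take values in a compact simplex. We pass to a subsequence along which they converge in law to some $F$. By the law of large numbers, the first marginal of $F$ is $\pi$ almost surely. Define $P_j=F(j,1)/\pi_j$. Then $P$ and $F$ determine each other.

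By (3), $\alpha_t=J$ forces $Y_t=0$, so $P_J=0$. Also by (3), the pair $(\alpha_t,Y_t)=(0,0)$ forces $w_t>16\rho$. Since the window is quiet, $\mathbb EF_n(0,0)\le1/8$. Hence $\mathbb E(1-P_0)\le1/4$, and Markov's inequality gives $\Pr[P_0\ge1/2]\ge1/2$.

**Privacy.** Choose distinct slots $t_1,\dots,t_m$ of the window uniformly at random, independently of everything else. Let $\hat F_n$ be the empirical distribution of the other $n-m$ pairs. It is within total variation distance $m/n$ of $F_n$. Given the entire run, the law of the $m$ selected pairs is within total variation distance $m^2/n$ of that of $m$ independent samples from $F_n$.

Let $\varphi$ be a continuous function from the product of the simplex and $\{0,1\}^m$ to $[0,1]$. The event $\mathcal A_\beta=\{\alpha_{t_i}=\beta_i\text{ for all }i\}$ has probability exactly $\prod_i\pi_{\beta_i}>0$. Along our subsequence, therefore,

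$$\mathbb E\big[\varphi(\hat F_n,Y_{t_1},\dots,Y_{t_m})\mid\mathcal A_\beta\big]\ \longrightarrow\ \mathbb E\sum_{v\in\{0,1\}^m}\varphi(F,v)\prod_{i=1}^m\frac{F(\beta_i,v_i)}{\pi_{\beta_i}}=\int\varphi\,d\mu_\beta .$$

The positions $t_i$ and the loads outside them have the same law given $\mathcal A_\beta$ as given $\mathcal A_{\beta'}$. Once they are fixed, $\varphi(\hat F_n,Y_{t_1},\dots,Y_{t_m})$ is one and the same function of the readings in both cases. The two load streams differ in at most $m\le k$ slots, by at most $h$ in each. We apply (4), average, and pass to the limit, which gives

$$\int\varphi\,d\mu_\beta\le e^{\ell/4}\int\varphi\,d\mu_{\beta'}+e^{-3\ell/4}.$$

Continuous functions with values in $[0,1]$ approximate every indicator in $L^1(\mu_\beta+\mu_{\beta'})$. This completes the proof. ∎

*Proof (Lemma 11).* **First inequality.** Suppose that $k\ge8J^2\ell$. Average the inequality of Lemma 10 over a uniform $\beta\in\{0,\dots,J-1\}^k$, with $\beta'_i=\beta_i+1$. Given $P$, the $V_i$ are then i.i.d. Their mean is $\nu=\frac1J\sum_{j<J}P_j$ on the left-hand side. Since $P_J=0$, it is $\nu-P_0/J$ on the right-hand side. Consider the event

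$$E=\Big\{P_0\ge\frac12\ \text{ and }\ \bar V\ge\nu-\frac1{4J}\Big\}.$$

By Hoeffding's inequality, a deviation of $\bar V$ by $1/(4J)$ in a given direction has probability at most $e^{-k/(8J^2)}\le e^{-\ell}$. So $E$ has probability at least $(1-e^{-\ell})/2$ on the left and at most $e^{-\ell}$ on the right. We obtain $(1-e^{-\ell})/2\le2e^{-3\ell/4}$, which is false for $\ell\ge8$.

**Second inequality.** Suppose that $4^{J-1}\le\min\{k,\ell/4\}$, and put $m_j=4^{J-1-j}$ for $0\le j\le J$. For $j<J$, let

$$\Gamma_j=P_j^{m_j}-e^{\ell/4}P_{j+1}^{m_j}.$$

Apply Lemma 10 with $m=m_j$, the constant vectors $\beta_i=j$ and $\beta_i'=j+1$, and the event that $\Gamma_j>0$ and all $V_i$ equal one. This gives $\mathbb E(\Gamma_j)_+\le e^{-3\ell/4}$.

By Markov's inequality and $J\le4^{J-1}\le\ell/4$, the probability that some $\Gamma_j$ exceeds $e^{-\ell/4}/2$ is at most

$$2Je^{-\ell/2}\le(\ell/2)e^{-\ell/2}<1/2.$$

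Hence, with positive probability, $P_0\ge1/2$ and all $\Gamma_j\le e^{-\ell/4}/2$.

On this event, we show by induction that $P_j^{m_j}\ge e^{-\ell/4}$ for all $j\le J$. For $j=0$, this follows from $m_0\le\ell/4$. If it holds for some $j<J$, then

$$P_{j+1}^{m_j}=e^{-\ell/4}\big(P_j^{m_j}-\Gamma_j\big)\ge\tfrac12e^{-\ell/2}\ge e^{-\ell}.$$

Taking fourth roots gives the claim for $j+1$. In particular $P_J>0$, a contradiction. ∎

*Proof (Theorem 3).* **Throughput.** We may assume $b\le b^*$, so the loads in Lemma 10 are $O(b^*)$. Lemma 11 gives $J\ge2$. By the definition of $J$ and $16\rho\le h/2$,

$$2b\ge(J-1)h-h/2\ge Jh/4,\qquad\text{so}\qquad b\ge\frac{J\ell}{64\epsilon}.$$

Lemma 11 also gives $J>\sqrt{k/(8\ell)}$ and $4^J>\min\{k,\ell\}$. Moreover,

$$\ln(2k)\le\ln2+\ln\min\{k,\ell\}+\sqrt{k/\ell}.$$

Hence $J=\Omega(\sqrt{k/\ell}+\ln(2k))$, and $b=\Omega(b^*)$.

**Capacity, first term.** Take a quiet window of length $k$ with zero load. By (3) and Markov's inequality, the readings in the window sum to at most $c+4\rho k$ with probability at least $1/2$. By (4), this event still has positive probability when all $k$ loads are raised to $h$. In that case, (3) shows that the readings sum to at least $kh-c$. Thus $2c\ge k(h-4\rho)$, and

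$$c\ge\frac{kh}4\ge\frac{k\ell}{32\epsilon}. \tag{5}$$

**Capacity, second term.** If $e^L<C_1$, then $L$ is bounded by an absolute constant and (5) suffices. Otherwise, let

$$m=\lceil1/\epsilon\rceil,\qquad N=\lceil2+1/(\epsilon\rho)\rceil,\qquad M=mN,$$

so that $M\epsilon\ge e^L\ge C_1$. Take a quiet window for $\mathcal X=\{0,\dots,m\}$ that consists of $N$ blocks of $k$ slots.

Split $M$ input bits into $N$ consecutive groups of size $m$, and use the sum of group $i$ as the load throughout block $i$. For each position in group $i$, estimate the prefix sum by the sum of the readings in the first $i$ blocks, divided by $k$. Changing one bit changes $k$ loads by one, so this algorithm is $(\epsilon,\delta)$-differentially private. By (3) and (5), its expected maximum error on every input is at most

$$m+\frac ck+2\rho N\le\frac ck+\frac4\epsilon+6\rho\le\frac ck+\frac\ell\epsilon\le\frac{33c}k .$$

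Fact 1 applies with $\eta=\epsilon$ and $\lambda\ge L$. It yields $33c/k\ge c_1\epsilon^{-1}L^{3/2}\sqrt{\min\{L,\ell\}}$. Together with (5), this gives $c=\Omega(c^*)$. ∎

### A.4 Proof for Section 7

*Proof (Theorem 4).* Let $\Delta=1$.

**(a)** Choose $\delta'<\delta$ and $\omega>0$ such that the value $A'$ belonging to $(\epsilon,\delta')$ satisfies $2(A'+3\omega)\le b$. Put $\beta=(\delta-\delta')/5$. Fix a block length $m$ with

$$\frac{A'^2}{m\omega^2}\le\beta\qquad\text{and}\qquad\frac{18(10K+2)}{m\omega}\le\beta .$$

None of these choices depends on $\rho$.

For each block, let $\xi^{(i)}$ consist of $m$ independent truncated Laplace variables for $(\epsilon,\delta')$, conditioned on $|\bar\xi^{(i)}|\le\omega$. For each epoch of $2^H$ blocks, draw $\zeta$ from Lemma 5 with $p=2$. All these draws are independent. In the $s$-th slot of block $i$, set

$$z_t=\xi_s^{(i)}-\bar\xi^{(i)}+\frac\omega{18}\zeta_i .$$

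As in Lemma 6, this is a mask with

$$a=A'+2\omega,\qquad R=2mA'+\frac{m\omega}{18}\big(6\sqrt2\,H^{3/2}+2\big),\qquad n=m2^H.$$

A single activation corresponds to shifting one entry of one $\xi^{(i)}$ by at most $1$, and shifting $\zeta_i$ by at most $18/(m\omega)$. By Chebyshev's inequality, the conditioning changes the law of $\xi^{(i)}$ by at most $\beta$ in total variation. So the first shift is hidden with parameters $\epsilon$ and $\delta'+(1+e^\epsilon)\beta\le\delta'+4\beta$. By Lemmas 1 and 5, the second shift changes probabilities by at most $\beta$. Hence the mask is $(\epsilon,\delta)$-private for single activations.

Choose the least $H\ge1$ with $2R/n\le\min\{\rho,2\omega\}$. Then $H=O(L)$, with a constant that depends on the fixed parameters. Lemma 8 gives strict waste $\rho$, throughput at most $2(A'+3\omega)\le b$, and capacity $4R=O(L^{3/2})$.

**(b)** Let $j=\lceil A\rceil-1$. Then $j<A$ and $\theta:=2j-b>0$. Suppose the mechanism has average waste $\rho>0$. On the zero stream, (3) gives $\sum_{t\le T}y_t\le c+\sum_{t\le T}w_t$ for all $T$. So some slot $t$ has $\mathbb Ey_t\le2\rho$.

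Let $r_i$ be the probability that $y_t\ge\theta$ when the load is $i$ in slot $t$ and zero elsewhere. Then $r_0\le2\rho/\theta$, and $r_{2j}=1$ by (3).

With $d=\delta/(e^\epsilon-1)$, the privacy inequality reads $\Pr_x[E]+d\le e^\epsilon(\Pr_{x'}[E]+d)$. Apply it $j$ times to the event $\{y_t\ge\theta\}$ between the loads $j$ and $0$, and $j$ times to its complement between the loads $j$ and $2j$. This gives

$$r_j+d\le e^{j\epsilon}(r_0+d),\qquad1-r_j+d\le e^{j\epsilon}d .$$

Adding these inequalities and using $1+2d=2d\,e^{\epsilon A}$, we get $r_0\ge2d\,(e^{\epsilon(A-j)}-1)$. Therefore

$$\rho\ge\theta d\,\big(e^{\epsilon(A-j)}-1\big)=:\rho_0>0,$$

and $\rho_0$ does not depend on the capacity. ∎
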